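# Blind Separation of Rational Functions Sampled at Unknown Points

Claude

*Autonomous unpublished manuscript*

***Abstract*—Löwner-based blind signal separation recovers rational sources from samples at arbitrary points, provided that these points are given. This paper shows that, generically, they need not be given. Let $R\ge2$ generic rational sources, with degrees $L_1\ge\dots\ge L_R\ge1$ and total degree $L$, be mixed by a generic matrix into $K\ge2$ signals, observed without noise at $N$ generic unknown points. Up to the usual indeterminacies and a Möbius change of variable, the number of complex solutions is finite if and only if $N\ge R+1+\max\{2L_1-1,\lceil(2L-2)/(\min(K,R)-1)\rceil\}$. One more sample determines the mixing matrix, the sources and the sampling points uniquely, also for underdetermined mixtures. This extra sample is shown to be necessary when $L_2\ge2$ and $\min(K,R)\le3$, among other cases. For $K\ge R\ge2L_1-1$, an eigenvalue-based procedure computes the solution from $3L+1$ samples.**

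***Index Terms*—Blind signal separation (BSS), generic uniqueness, rational curves, rational functions, tensorization, unknown sampling points.**

## I. Introduction

This paper concerns the separation of linear mixtures of rational functions. Debals, Van Barel and De Lathauwer [1] solve this problem by stacking the Löwner matrices of the observed signals and computing a block term decomposition. For sources with distinct poles and total degree $L$, they obtain uniqueness from about $2L$ samples. Unlike the Hankel technique [2], their method accepts any sampling points.

The points must be known, however, since they enter every entry of a Löwner matrix. They are not known when a wavelength axis is uncalibrated, when a scan runs at an unknown varying speed, or when the order of the samples is lost. Independent component analysis is unaffected by this, because it uses only the scatter plot of the data. We ask whether rational sources can also be separated from the scatter plot alone, and how many samples this takes.

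Later uniqueness results retain known sampling points. Domanov and De Lathauwer [3] give generic bounds for rational sources and a mixing matrix of full column rank, and [4] treats sums of exponentials with common poles. Unknown sampling points have been studied for a single signal with constrained locations [5], and for several polynomials with common locations [6]. Neither setting involves a separation into sources. In algebraic geometry, it is known how many general points a rational curve of given degree can pass through [7]–[9]. This corresponds to sources that all have degree one.

We treat arbitrary degrees $L_1\ge\dots\ge L_R\ge1$, with $R\ge2$ sources and $K\ge2$ sensors. Put

$$\mu=\frac{2L-2}{\min(K,R)-1},\qquad N_0=R+1+\max\{2L_1-1,\lceil\mu\rceil\}.\tag{1}$$

For generic noiseless data there are infinitely many solutions with fewer than $N_0$ samples, finitely many with $N_0$ samples, and essentially one with more. With at least three sensors and three sources, $N_0+1$ can be far below the $2L$ samples that [1] uses with known points. We prove that $N_0+1$ is the exact minimum in a range of cases. In the others, our bounds leave a gap of one sample.

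Section II states the problem and gives a tensorization that does not use the sampling points. Section III analyzes perturbations of the mixture, and Section IV contains the uniqueness theorems. Section V makes the connection with curve interpolation, and Section VI gives examples.

### A. Notation and Basic Facts

We work over $\mathbb C$. Vectors and matrices are bold, $\mathbf e_j$ is a unit vector, and $\mathcal P_d$ is the space of polynomials of degree at most $d$. The degree of a rational function is its number of poles on the Riemann sphere, with multiplicity. If $s_r=a_r/q_r$ is in lowest terms and has degree $L_r$, its first-order perturbations form the space

$$T_r=\mathcal P_{2L_r}/q_r^2 .$$

This space contains $1$, $s_r$, and $\chi s_r'$ for all $\chi\in\mathcal P_2$.

At distinct points $t_1,\dots,t_N$, the samples of $\eta/(t-t_n+\eta)$ tend to $\mathbf e_n$ as $\eta\to0$. Hence a vector with at most $\ell$ nonzero entries is a limit of sample vectors of functions of degree $\ell$.

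### B. Generic Properties

A property is *generic* if it holds outside a proper algebraic subset of the parameters. It then also holds for almost all real parameters. We use two standard facts [10].

- **(F1)** A morphism from an irreducible variety has finite generic fibers if and only if its differential is injective at some smooth point. In that case, the fiber through a generic point avoids any prescribed proper subvariety. Otherwise no point is isolated in its fiber.
- **(F2)** A property defined by polynomial equations and quantifiers either holds generically or fails generically. In particular, it is generic if it holds on a nonempty Euclidean open set.

## II. Blind Signal Separation With Unknown Sampling Points

### A. The Problem

We observe only the matrix $\mathbf X\in\mathbb C^{K\times N}$ with columns $\mathbf x(t_1),\dots,\mathbf x(t_N)$, where

$$\mathbf x(t)=\sum_{r=1}^R\mathbf m_rs_r(t),\qquad \mathbf M=[\mathbf m_1\ \cdots\ \mathbf m_R].$$

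**Definition 1.** *A solution consists of a matrix $\mathbf M$, rational functions $s_r$ of degree at most $L_r$, and points $t_n$ of the Riemann sphere that are not poles of the $s_r$, which together produce $\mathbf X$. Two solutions are equivalent if, after renumbering the terms, there is a Möbius transformation $\varphi$ such that $\tilde t_n=\varphi(t_n)$ for all $n$ and $\tilde{\mathbf m}_r(\tilde s_r\circ\varphi)-\mathbf m_rs_r$ is constant for all $r$.*

Permutation, scaling and additive constants are also indeterminate when the points are known, and the constants vanish if $\mathbf M$ has full column rank. The transformation $\varphi$ is unavoidable because it preserves degrees. Knowing three of the points removes it.

### B. Tensorization Without Sampling Points

Assume that the sources have $L$ distinct, simple, finite poles in total. Let $F_d$ be the space of rational functions whose poles lie among these and have order at most $d$. It has dimension $dL+1$. A product of two different sources still lies in $F_1$. We use the following condition:

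**(C)** The functions $1$, $s_r$ and $s_rs_{r'}$ with $r<r'$ span $F_1$.

Let $W_d\subset\mathbb C^N$ be spanned by the all-ones vector and the entrywise products of at most $d$ rows of $\mathbf X$. Multiplication by row $k$ induces a linear map

$$\mathbf Z_k:W_2/W_1\to W_3/W_2 .$$

In any bases, these maps are the slices of a tensor computed from $\mathbf X$ alone. Write $\mathbf Z(\boldsymbol\alpha)=\sum_k\alpha_k\mathbf Z_k$. The use of entrywise products to expose hidden evaluation points comes from the cryptanalysis of Reed–Solomon subcodes [11].

**Theorem 1.** *Let $\mathbf M$ have full column rank, let the sources be as above and satisfy (C), and let there be $N\ge3L+1$ distinct sampling points. Then the $\mathbf Z_k$ have size $L\times L$. In suitable bases, $\mathbf Z(\boldsymbol\alpha)$ is triangular for all $\boldsymbol\alpha$, with $L_r$ diagonal entries $\boldsymbol\alpha^{\mathrm T}\mathbf m_r$ for each $r$. Condition (C) holds for generic sources if $R\ge2L_1-1$.*

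*Proof.* Sampling is injective on $F_3$, so we may work with functions. Condition (C) gives $W_2=F_1+\operatorname{span}\{s_r^2\}$. The products of $W_1$ and $F_1$ span $F_2$, and $s_{r'}s_r^2\in F_2$ for $r'\ne r$. Thus

$$W_d=F_{d-1}\oplus\operatorname{span}\{s_1^d,\dots,s_R^d\},\qquad d=1,2,3,$$

and both quotients have dimension $L$.

For $d=2,3$, consider the subspace $F_{d-1}/W_{d-1}$ of $W_d/W_{d-1}$. At each pole $p$, record the coefficient of $(t-p)^{1-d}$ divided by the $(d-1)$th power of the residue of the source. This identifies the subspace with $\bigoplus_r(\mathbb C^{L_r}/\mathbb C\mathbf 1)$. Multiplication by $\boldsymbol\alpha^{\mathrm T}\mathbf x$ acts on summand $r$ as the scalar $\boldsymbol\alpha^{\mathrm T}\mathbf m_r$. Modulo these subspaces, it sends $s_r^2$ to $(\boldsymbol\alpha^{\mathrm T}\mathbf m_r)s_r^3$. This is the triangular form.

For the last claim, let $p_{r,f}$ be the poles of $s_r$ and $c_{r,f}$ the residues. Form a matrix with a row for each $s_r$ and each $s_rs_{r'}$. In column $(r,f)$, put the residue at $p_{r,f}$ divided by $c_{r,f}$. This column contains $1$ in row $s_r$, the value $s_{r'}(p_{r,f})$ in row $s_rs_{r'}$, and zeros elsewhere. Condition (C) says that the rank is $L$.

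In these entries, set $c_{r,1}=1$, and set $c_{r,f}=0$ and $p_{r,f}=p_{r+f-1,1}+\varepsilon$ for $f\ge2$, with source indices modulo $R$. Multiplied by $\varepsilon$, column $(r,f)$ tends to the unit vector of row $s_rs_{r+f-1}$. These rows are distinct because $2(L_1-1)<R$. The columns $(r,1)$ contain an identity matrix in the rows $s_r$. The rank is therefore $L$ for small $\varepsilon$, and hence generically. ∎

### C. Recovery of the Mixing Matrix, the Sources and the Points

Under the assumptions of Theorem 1, choose generic $\boldsymbol\alpha$ and $\boldsymbol\beta$. The matrix $\mathbf Z(\boldsymbol\alpha)^{-1}\mathbf Z(\boldsymbol\beta)$ has $R$ distinct eigenvalues, with algebraic multiplicities $L_r$. If $\boldsymbol\Pi_r$ are its spectral projectors, the triangular form gives

$$\frac{m_{kr}}{\boldsymbol\alpha^{\mathrm T}\mathbf m_r}=\frac1{L_r}\operatorname{tr}\big(\boldsymbol\Pi_r\mathbf Z(\boldsymbol\alpha)^{-1}\mathbf Z_k\big).$$

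This determines $\mathbf M$ up to permutation and scaling. The sampled sources are the rows of $\mathbf M^\dagger\mathbf X$.

By (C), the sources and their pairwise products give the sampled version of $F_1$, which is a generalized Reed–Solomon code. The points follow as in [12]. The vectors of this space that vanish at $L-1$ chosen positions form a plane. At the other positions, the entrywise ratio of two basis vectors of that plane is a Möbius image of $t_n$. We repeat this with a disjoint set of $L-1$ positions and match the two results at three common positions.

## III. Perturbations of the Mixture

We now allow underdetermined mixtures and far fewer samples. Throughout this section $2\le K\le R$. In the first two subsections, the mixing vectors are nonzero and the sources have exact degrees $L_r$ and no common poles.

If only the first $D$ mixing vectors may change direction, the perturbations of $\mathbf x$, including offsets, form the space

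$$V_D=\mathbb C^K+\sum_{r=1}^R\mathbf m_rT_r+\sum_{r=1}^D\mathbb C^Ks_r ,$$

of dimension $K+2L+D(K-1)$. A perturbation $\mathbf v$ can be cancelled by moving the sampling points exactly when

$$\mathbf v(t_n)\in\mathbb C\,\mathbf x'(t_n)\quad\text{for all }n.\tag{2}$$

Consider distinct finite points at which $\mathbf x'$ is finite and nonzero. We say that they *pin* $V_D$ if the only $\mathbf v\in V_D$ satisfying (2) are the infinitesimal Möbius transformations $\chi\mathbf x'$, $\chi\in\mathcal P_2$. Equivalently, the evaluation map

$$V_D\to\bigoplus_n\mathbb C^K/\mathbb C\,\mathbf x'(t_n)\tag{3}$$

has its largest possible rank, $\dim V_D-3$. One example therefore proves that pinning is generic.

### A. Case of a Known Mixing Matrix

**Lemma 1.** *Fix $n$ distinct finite points and a subspace $U\subset\mathbb C^n$. For all but finitely many $p$, adjoining the samples of $(t-p)^{-1}$ and $(t-p)^{-2}$ to $U$ gives a space of dimension $\min(n,\dim U+2)$.*

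*Proof.* To a vector $\mathbf y$ annihilating $U$, associate $f_{\mathbf y}(p)=\sum_iy_i/(t_i-p)$. This assignment is linear and injective. The two new vectors pair with $\mathbf y$ to give $f_{\mathbf y}(p)$ and $f_{\mathbf y}'(p)$. A nonzero $f_{\mathbf y}$ has finitely many zeros, and so does the Wronskian of two independent ones. ∎

**Lemma 2.** *Let $w\ge2L_1$ be an integer with $(K-1)w\ge2L-2$. For a generic mixture, $w+1$ generic points pin $V_0$.*

*Proof.* Put $k=K-1$ and fix $w+1$ distinct points. We construct an example in which the last source serves as a clock. All poles are chosen distinct and away from the sampling points.

*Step 1: reduction to a linear system.* Take $\mathbf m_R=\mathbf e_K$ and $\mathbf m_r\in\mathbb C^k\times\{0\}$ for $r<R$. Let $s_R$ be $t$ plus $L_R-1$ simple fractions, and let the other sources have simple finite poles. Let $G_r\subset T_r$ be spanned by $(t-p)^{-1}$ and $(t-p)^{-2}$ over the finite poles $p$ of $s_r$. Then $\dim G_r=2L_r$ for $r<R$, and $\dim G_R=2L_R-2$.

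Modulo $\mathbf x'$, the vector $\mathbf e_K$ equals $\boldsymbol\xi=-\sum_{r<R}\mathbf m_rs_r'/s_R'$. Consider the system

$$\mathbf b+\sum_{r<R}\mathbf m_rg_r+\boldsymbol\xi g_R=\mathbf 0\quad\text{at the }w+1\text{ points},\tag{4}$$

with $\mathbf b\in\mathbb C^k$ and $g_r\in G_r$. It has $k+2L-2=\dim V_0-3$ scalar unknowns, so it suffices that it has only the zero solution. Its matrix depends continuously on the residues, while the $G_r$ depend only on the poles. We may therefore set residues to zero and keep the spaces $G_r$.

*Step 2: the mixing vectors.* We distribute the sources over the $k$ rows of (4) by a variant of McNaughton's wrap-around scheduling rule [13]. Put

$$A_0=2L_R-2,\qquad A_r=A_{r-1}+2L_r\quad(1\le r<R).$$

Then $A_{R-1}=2L-2\le kw$. Let $J$ be the least $j\ge1$ with $A_j\le jw$. Since $k\le R-1$, it exists and $J\le k$. Also $A_J>(J-1)w$.

For $j\le J$, take $\mathbf m_j=\mathbf e_j$. For $J<r<R$, let $\mathbf m_r$ be the sum of those $\mathbf e_j$ for which $(A_{r-1},A_r]$ meets $((j-1)w,jw]$. As $2L_r\le w$, this selects one row or two consecutive rows, with $J\le j\le k$.

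For each $j\le J$, give one pole $p_j$ of $s_j$ the residue $1$. Set all other residues at finite poles to zero. Then $s_R=t$ and

$$\boldsymbol\xi=\sum_{j\le J}\mathbf e_j(t-p_j)^{-2}.$$

*Step 3: the poles.* Let $r(j)$ be the largest $r<R$ for which $g_r$ occurs in rows $1,\dots,j$, with $r(0)=0$. Put $d_j=\max(0,A_{r(j)}-jw)$. The *carry* of row $j$ is $g_R$ if $j<J$, and $g_{r(j)}$ otherwise.

We choose the poles row by row so that the following holds. The solutions of rows $1,\dots,j$, in $g_R$ and the unknowns occurring there, form a space of dimension $d_j$, and each is determined by its carry. This is trivial for $j=0$.

Assume it for $j-1$. If $d_{j-1}=0$, all earlier unknowns vanish. Otherwise the previous carry is the only earlier unknown in row $j$. If row $j$ contains no $g_r$, it reads $b_j=0$ and there is nothing to prove. If it does, it is a linear map into $\mathbb C^{w+1}$, acting on $b_j$, the admissible previous carries and the new $g_r$. Its domain has dimension $1+A_{r(j)}-(j-1)w$.

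The map is injective on the following part of its domain.

- For $j\le J$, take $b_j$, the term $g_R(t-p_j)^{-2}$, and the two fractions of $g_j$ at $p_j$. A nontrivial combination is a nonzero function of degree at most $2L_R\le w$.
- For $j>J$, take $b_j$ and the previous carry. A nontrivial combination is a nonzero function of degree at most $2L_1\le w$.

Neither function can have $w+1$ zeros. Now choose the remaining new poles one at a time, in the order of the sources. By Lemma 1, the map can be kept of maximal rank at each step. Its final kernel has dimension $d_j$.

It remains to check, when $d_j>0$, that the new carry determines the solution. If $j<J$ and $g_R=0$, then $b_j+g_j$ has degree at most $w$ and has $w+1$ zeros, so it vanishes. If $j\ge J$, then source $r(j)$ is new in row $j$ and $A_{r(j)-1}<jw$. The map was therefore injective before this source was added.

Finally $d_k=0$, so (4) has only the zero solution. ∎

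### B. General Case With Dominant Sources

**Lemma 3.** *Let $w\ge2L_1-1$ be an integer with $(K-1)w\ge2L-2$, and let $D$ be the number of sources with $2L_r=w+1$. For a generic mixture, $w+1+D$ generic points pin $V_D$.*

*Proof.* The case $D=0$ is Lemma 2, so let $D\ge1$. Since $L\ge R\ge K$, we have $w\ge2$, and hence $L_1=\dots=L_D\ge2$. With $K'=K-D$ and $L'=\sum_{r>D}L_r$, the hypothesis becomes

$$(K'-1)w\ge2L'-2+D.\tag{5}$$

If $D=R$, the left side would be negative and the right side nonnegative. So $L'\ge1$, and (5) gives $K'\ge2$.

Let $\mathbf z$ be a generic mixture of the last $R-D$ sources in $\mathbb C^{K'}$. Let $U_0$ be its space $V_0$, and put $U_i=U_0+\sum_{r\le i}\mathbb C^{K'}s_r$. We show, for $i=0,\dots,D$, that $s_1,\dots,s_i$ and $w+1+i$ points can be chosen so that the points pin $U_i$ with respect to $\mathbf z$. Lemma 2 gives this for $i=0$.

Assume it for some $i<D$. The image of $U_i$ under the evaluation map has codimension

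$$(K'-1)(w+1+i)-(K'+2L'-3+iK')=(K'-1)w-(2L'-2)-i,$$

which is positive by (5). The values of $\mathbf z'$ span $\mathbb C^{K'}$. Hence there are a new admissible point $t_*$ and an old position $n$ such that the vector $\mathbf y$, equal to the class of $\mathbf z'(t_*)$ at position $n$ and zero elsewhere, lies outside this image.

Give $s_{i+1}$ the samples $1$ at $t_*$, $\varepsilon$ at $t_n$, and $0$ elsewhere. Then $\varepsilon^{-1}\mathbf z'(t_*)s_{i+1}$ evaluates to $\mathbf y$. Let $\mathbf a$ run through a basis of a complement of $\mathbf z'(t_*)$. As $\varepsilon\to0$, the evaluations of $\mathbf a s_{i+1}$ tend to a basis of the new summand in (3). For small $\varepsilon\ne0$, the rank thus increases by $K'$. Since $L_{i+1}\ge2$, these samples can be approximated by a function of degree $L_{i+1}$ with new poles. This completes the induction.

Now take $\mathbf x=(s_1,\dots,s_D,\mathbf z)$ and $w+1+D$ generic points. They pin $U_D$. For $r\le D$, sampling at these points is also injective on $T_r+\operatorname{span}\{s_1,\dots,s_D\}$, since this space has dimension $2L_r+D=w+1+D$.

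Let $\mathbf v\in V_D$ satisfy (2). Its last $K'$ components lie in $U_D$, so they equal $\chi\mathbf z'$ with $\chi\in\mathcal P_2$. Then $\mathbf v-\chi\mathbf x'$ vanishes at all the points. For $r\le D$, its $r$th component lies in the space just mentioned and is therefore zero. ∎

### C. Implication for Blind Signal Separation

Let $N\ge3$. We remove the indeterminacies by fixing three distinct finite values for $t_1,t_2,t_3$ and writing

$$\mathbf x=\mathbf c+\sum_r\mathbf u_r,\qquad \mathbf u_r=\mathbf m_ra_r/q_r,\qquad a_r(t_1)=0,\quad q_r(t_1)=1,$$

with $a_r,q_r\in\mathcal P_{L_r}$. The parameters are $\mathbf c$, the products $\mathbf m_ra_r$, the $q_r$, and the points $t_4,\dots,t_N$ of the sphere. They form an irreducible variety of dimension

$$K+(K-1)R+2L+N-3.\tag{6}$$

Let $\Theta$ be the open subset where no $q_r$, regarded as a form of degree $L_r$, vanishes at a sampling point. Let $\Phi:\Theta\to\mathbb C^{K\times N}$ be the data map.

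If the first three columns of $\mathbf X$ are distinct, every solution gives a point of $\Phi^{-1}(\mathbf X)$. Conversely, a point of this fiber with $\operatorname{rank}\mathbf M=K$ gives a solution, since $\mathbf c$ can be absorbed into the sources. When all $\mathbf u_r$ have exact degree $L_r$, two points give equivalent solutions only if they differ by a permutation of terms.

**Proposition 1.** *The map $\Phi$ has finite generic fibers if and only if $N\ge N_0$.*

*Proof.* Put $w=N-R-1$. If $(K-1)w<2L-2$, then (6) exceeds $KN$. If $w<2L_1-1$, then $T_1+\operatorname{span}\{s_2,\dots,s_R\}$ generically has dimension $2L_1+R>N$. It contains some $g\ne0$ vanishing at all sampling points, and the perturbation $\mathbf m_1g\in V_R$ lies in the kernel of the differential. By (F1), $N\ge N_0$ is necessary.

Let $N\ge N_0$. Take a generic mixture and $w+1+D\ge3$ points as in Lemma 3, including $t_1,t_2,t_3$. There are $R-D$ points left. We place one of them *at a pole* of each source $r>D$. Moving point conditions into a hyperplane in this way is a standard device of enumerative geometry [14].

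To justify this, regard the columns as points $[1:\mathbf x(t_n)]$ of $\mathbb P^K$. Near a simple pole $p$ of $s_r$, we have $\mathbf x=\boldsymbol\rho/(t-p)+\mathbf h(t)$, where $\mathbf h$ is holomorphic and $\boldsymbol\rho$ is a nonzero multiple of $\mathbf m_r$. The column is

$$[\,t-p:\boldsymbol\rho+(t-p)\mathbf h(t)\,].$$

So $\Phi$ extends to a morphism into $(\mathbb P^K)^N$ near our parameter point, which is smooth. At $t=p$, this column is stationary to first order exactly when $\delta t=\delta p$ and $\delta\boldsymbol\rho\in\mathbb C\boldsymbol\rho$.

Consider a kernel vector of the differential. By the last observation, it does not change the direction of $\mathbf m_r$ for $r>D$. Hence $\mathbf v=\delta\mathbf x$ lies in $V_D$. At the other points, $\mathbf v(t_n)+\delta t_n\mathbf x'(t_n)=\mathbf 0$. Lemma 3 gives $\mathbf v=\chi\mathbf x'$ and $\delta t_n=-\chi(t_n)$. As $t_1,t_2,t_3$ are fixed, $\chi=0$.

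The terms have disjoint poles and vanish at $t_1$, so $\delta\mathbf c$ and all $\delta\mathbf u_r$ are zero. The poles then do not move, and neither do the remaining points. The differential is injective, and (F1) applies. ∎

## IV. Uniqueness

The columns of $\mathbf X$ lie on the curve $\Gamma$ traced by $\mathbf x$. Call a mixture *regular* if its mixing vectors are pairwise independent, its sources have exact degrees $L_r$ and no common poles, and $\mathbf x$ is birational onto $\Gamma$.

**Lemma 4.** *A generic mixture is regular. If $\mathbf x$ is regular and another mixture $\tilde{\mathbf x}$, with degrees at most $L_r$, traces the same curve, then $\tilde{\mathbf x}\circ\varphi=\mathbf x$ for a Möbius transformation $\varphi$, and the terms agree as in Definition 1.*

*Proof.* At a pole $p$ of $s_1$, the curve has the asymptote $\sum_{r\ge2}\mathbf m_rs_r(p)+\mathbb C\mathbf m_1$. Generically $p$ is simple and no other pole has this asymptote. If $\mathbf x$ were not birational, Lüroth's theorem would factor it through a rational function $\psi$ of degree at least two. As $p$ is simple, $\psi$ is unramified there, so $\psi(p')=\psi(p)$ for some $p'\ne p$. Then $p'$ is a pole with the same asymptote, a contradiction. The other conditions are clearly generic.

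For the second claim, $\tilde{\mathbf x}=\mathbf x\circ\psi$ with $\psi$ rational. Thus $\tilde{\mathbf x}$ has $L\deg\psi$ poles with multiplicity, while it has at most $L$. So $\psi$ is a Möbius transformation, each term of $\tilde{\mathbf x}$ has exactly $L_r$ poles, and no two terms share one. The $R$ distinct directions of $\mathbf x$ at its poles match the terms bijectively. Matched terms have equal principal parts and therefore differ by constants. ∎

By Bézout's theorem, more than $L^2$ distinct columns determine $\Gamma$, and hence the terms of a regular mixture. Generically, a number linear in $L$ is enough.

**Theorem 2.** *Let $K,R\ge2$ and $N\ge3$, and let $N_0$ be given by (1). For a generic mixing matrix, generic sources and generic sampling points, the number of inequivalent solutions is*

1. *infinite if $N<N_0$;*
2. *finite if $N=N_0$;*
3. *one if $N>N_0$.*

*Proof.* Suppose first that $K\le R$. Statements 1 and 2 follow from Proposition 1 and (F1). For statement 2, the generic fiber avoids the nonregular parameters, so solutions of lower degree or with common poles do not occur.

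Let $N>N_0$. The solutions for the first $N_0$ columns trace finitely many irreducible curves. Those different from $\Gamma$ meet it in finitely many points. For all but finitely many values of $t_{N_0+1}$, the next column lies on none of them. Every solution for $\mathbf X$ then traces $\Gamma$, and Lemma 4 identifies its terms. All but finitely many points of $\Gamma$ have a single preimage, so generically also $\tilde t_n=\varphi(t_n)$ for all $n$. By (F2), uniqueness is generic.

If $K>R$, write $\mathbf M=\mathbf B\mathbf M_0$, where $\mathbf M_0$ is the top $R\times R$ block. Multiplication by $\mathbf B$ maps inequivalent solutions for the first $R$ rows to inequivalent solutions for $\mathbf X$. For $N\ge N_0$, the matrix $\mathbf X$ has rank $R$. Every solution then has the column space of $\mathbf B$ and arises in this way. This reduces the claim to $K=R$. ∎

The next theorem shows that the last sample often cannot be spared.

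**Theorem 3.** *In the setting of Theorem 2, let $N=N_0$.*

1. *If $\mu$ is an integer and $\mu\ge2L_1$, there are at least $L_1L_2\cdots L_R$ inequivalent complex solutions.*
2. *If $\mu\le2L_1-1$ and $L_2\ge2$, there are at least two.*

*In particular, if $L_2\ge2$ and $\mu$ is an integer, then $N_0+1$ is the least number of samples that gives generic uniqueness over $\mathbb C$. The number $\mu$ is always an integer when $\min(K,R)\le3$.*

*Proof.* As before, we may assume $K\le R$. By (F2), it suffices to find the solutions on a Euclidean open set of parameters.

1) Here $w=\mu$, $D=0$, and (6) equals $KN$. In the proof of Proposition 1, one sampling point is placed at a pole of each source. There are $L_1\cdots L_R$ choices of these poles. All give the same projective data, since every pole of $s_r$ maps to $[0:\mathbf m_r]$.

The differential is invertible at each choice. By the inverse function theorem, all nearby data have a preimage near each of them. These preimages have nearly equal terms $\mathbf u_r$ but different sampling points, so no permutation of terms relates them.

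2) Put $\ell=L_1$, so that $N=2\ell+R$, and fix distinct finite points. For given $\boldsymbol\sigma_2,\dots,\boldsymbol\sigma_R\in\mathbb C^N$, define

$$\Psi(s,\boldsymbol\gamma)=\big(s(t_n)\big)_n+\sum_{r\ge2}\gamma_r\boldsymbol\sigma_r ,$$

where $s$ has degree $\ell$. Its domain has dimension $N$. First take $\boldsymbol\sigma_2=\mathbf e_1+\mathbf e_2$ and $\boldsymbol\sigma_r=\mathbf e_{2\ell+r}$ for $r\ge3$.

Let $\omega=\prod_{n=3}^{2\ell+2}(t-t_n)$. Choose coprime polynomials $q,\hat q$ of degree $\ell$, nonzero at the sampling points, such that $\omega/(q\hat q)$ takes equal values at $t_1$ and $t_2$ while $\omega/q^2$ does not. This is possible because $\ell\ge2$ and, for generic $q$, only the ratio $\hat q(t_1)/\hat q(t_2)$ is prescribed. Then $\omega/\hat q^2$ also takes different values at $t_1$ and $t_2$.

Partial fractions give $\omega/(q\hat q)=s-\hat s$, where $s$ and $\hat s$ have degree $\ell$ and denominators $q$ and $\hat q$. Hence $\Psi(s,\mathbf 0)=\Psi(\hat s,\boldsymbol\gamma)$ for some $\boldsymbol\gamma$ with $\gamma_2\ne0$.

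A kernel vector of the differential at $(s,\mathbf 0)$ has $\delta s\in\mathcal P_{2\ell}/q^2$ vanishing at $t_3,\dots,t_{2\ell+2}$, with equal values at $t_1$ and $t_2$. So $\delta s$ is a multiple of $\omega/q^2$ and must be zero, and then $\delta\boldsymbol\gamma=\mathbf 0$. The same argument applies at $(\hat s,\boldsymbol\gamma)$.

The second preimage therefore persists under small changes of $s$, the points and the $\boldsymbol\sigma_r$. Since $L_2\ge2$, these changes include an open set of sources $s_1=s,s_2,\dots,s_R$, with $\boldsymbol\sigma_r$ the sample vector of $s_r$. For such sources, at every sampling point,

$$\sum_r\mathbf m_rs_r=\mathbf m_1\hat s+\sum_{r\ge2}(\mathbf m_r+\gamma_r\mathbf m_1)s_r .$$

The points are unchanged, and the mixing vector of $s_2$ has changed direction. The two solutions are inequivalent. ∎

## V. Connection With Interpolation by Rational Curves

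For $K\le R$, the curve $\Gamma$ is a rational curve of degree $L$ in $\mathbb P^K$ that passes $L_r$ times through the point $[0:\mathbf m_r]$ at infinity. Theorem 2 says how many general points of such a curve determine it within this family, when the positions of the multiple points are unknown.

If all $L_r=1$, then $\Gamma$ is a general rational curve of degree $R$, and

$$N_0=\left\lceil\frac{(K+1)R+K-3}{K-1}\right\rceil .$$

In this case statements 1 and 2 of Theorem 2 are known: they follow from the balancedness of the normal bundle [7]–[9]. For $K=R$, the $R+3$ points lie on a unique rational normal curve [10], so the extra sample is not always needed. For $K=2$ and $N=3R-1$, the number of solutions is Kontsevich's count of rational plane curves [15], which is $1$, $12$, $620$ and $87304$ for $R=2,3,4,5$.

## VI. Examples

The table applies Theorems 2 and 3 to generic sources with the dimensions and degrees of the experiments in [1]. The last column is the exact minimum for generic uniqueness over $\mathbb C$.

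| Experiment in [1] | $\min(K,R)$ | Degrees | $2L$, points known | $N_0+1$, points unknown |
|---|---|---|---|---|
| General | 2 | 6, 4 | 20 | 22 |
| Underdetermined | 2 | 2, 2, 2 | 12 | 15 |
| Fluorescence | 3 | 2, 2, 2 | 12 | 10 |
| First fetal ECG | 3 | 20, 20, 20 | 120 | 64 |

As a second example, let all sources have degree $\ell\ge2$, and let $K\ge R\ge2\ell-1$. Then $\mu\le2\ell+1$, so $R+2\ell+3$ samples give uniqueness with unknown points. The second construction in the proof of Theorem 3 keeps the points fixed and does not use the assumption on $\mu$. It shows that $R+2\ell$ samples are too few over $\mathbb C$ even when the points are known. In this regime, discarding all the sampling points costs at most two samples.

## VII. Conclusion

Generic rational sources can be separated without knowing where they were sampled, and the sampling points are recovered with them up to a Möbius transformation. The number of samples needed for finitely many solutions is exactly $N_0$, for all degrees and all $K,R\ge2$, and $N_0+1$ samples give uniqueness. Outside the cases of Theorem 3 and Section V, we have not decided whether $N_0$ samples already suffice. The algebraic procedure requires a mixing matrix of full column rank, condition (C) and $3L+1$ samples. All results concern exact data, and sensitivity to noise has not been analyzed.
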